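\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[title]{appendix}
\usepackage[right=3cm,left=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\frakm}{{\mathfrak m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{The MOM square-root LASSO, \\ a short proof of the simultaneous bounds}
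\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-squares regression over a convex class when the noise level is unknown and part of the sample is corrupted. Finocchio, Derumigny and Proksch~\cite{FDP} showed that a minmax median-of-means (MOM) estimator recovers the regression function and the noise level simultaneously. Their proof cuts the parameter space into nine regions and treats the excess risk by a further argument.

We give a short proof of their theorem, for the same estimator and the same tuning constants. Completing a square in the scale variable leads to one lower bound on the criterion, valid on the whole parameter space. The three convergence rates and the excess risk bound are all read off from it. The only external tools are symmetrization, contraction and the bounded differences inequality. The proof also removes the quadratic complexity parameter from the risk bound, and it needs no doubling condition on the rate function.
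\end{abstract}

\section{Introduction}\label{sec.intro}

A real response $Y$ is to be predicted from a covariate $\bX$ by a function in a convex class $\mF$. Under the squared loss the target is the \textit{oracle} $f^*$, which minimizes $\E[(Y-f(\bX))^2]$ over $\mF$. The available sample may be heavy-tailed and may contain arbitrary \textit{outliers}, so that empirical means are unreliable. The median-of-means principle is to split the sample into $K$ blocks and to trust only what a majority of the blocks agree on. It underlies the tournaments of Lugosi and Mendelson~\cite{LM20} and the minmax estimator of Lecu\'e and Lerasle~\cite{LL}. The penalty of the latter, like that of the LASSO, has to be scaled with the noise level $\sigma^*$.

Finocchio, Derumigny and Proksch~\cite{FDP} introduced a minmax MOM criterion in which the noise level is a second unknown. For linear functions and the $\ell_1$ penalty, this is a robust counterpart of the square-root LASSO~\cite{BCW}. Their main result, \cite[Theorem~3.3]{FDP}, bounds the error on $f^*$ in two norms, the error on $\sigma^*$ and the excess risk. Their results on sparse regression are derived from it. The proof bounds the criterion on nine regions, makes sixteen comparisons between these bounds, and then handles the excess risk through a calculus of quantiles. We know of no other proof. The later work~\cite{MNW} on unknown noise level concerns a different estimator and sub-Gaussian designs.

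In this article we replace that analysis by a single inequality. With high probability, for every candidate $(f,\sigma)$, the criterion of $(f,\sigma)$ against $(f^*,\sigma^*)$ is at least
\begin{align*}
    \frac{(\sigma-\sigma^*)^2}{\sigma+\sigma^*} + \text{(an explicit function of $f$ alone)}
\end{align*}
on a majority of the blocks. The two unknowns are separated, and all four bounds follow in a few lines. Table~\ref{tab.comparison} compares the two proofs.

\begin{table}[ht]
    \centering
    \begin{tabular}{l|cc}
        & Proof in~\cite{FDP} & \textbf{This article} \\
        \hline
        Lemmas & 22, three quoted from~\cite{LL} & 4, all proved \\
        Case distinction & 9 regions in $(f,\sigma)$ & 3 cases in $f$, none in $\sigma$ \\
        Separate argument for the risk & Yes & No \\
        Complexity parameters & $r_P,\ r_M,\ r_Q$ & $r_P,\ r_M$ \\
        Doubling condition & Yes & No \\
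        Failure probability & $4e^{-K/8920}$ & $3e^{-K/512}$
    \end{tabular}
    \caption{The two proofs. The first column refers to Appendices A and D of~\cite{FDP}.}
    \label{tab.comparison}
\end{table}

Several ingredients are borrowed. The minmax comparison is that of~\cite{LL}, and minmax criteria for robust regression go back to~\cite{AC}. The closest model for our proof is the note~\cite{LM17}, which analyses the estimator of~\cite{LL} block by block. That note has no scale variable, quotes its probabilistic estimates, and bounds the excess risk in a separate step. The sparsity equation and the rescaling along rays are taken from~\cite{LeM}; see also the homogeneity lemma in~\cite{Ler}. Localization by the excess risk is classical, see~\cite{Kol} and, for linear losses, \cite{LN}. Our Lemma~\ref{lemma.uniform} is the standard small-ball argument~\cite{Men}, applied to blocks as in~\cite{LL}. The splitting of the criterion into a scale term and a multiple of the excess loss appears in~\cite[Appendix~A.1]{FDP}. What we add is a global lower bound on the scale term, and its combination with one rescaling that controls the penalty norm and the excess risk together.

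Section~\ref{sec.notation} describes the model and the estimator. Section~\ref{sec.general} states our theorem, with that of~\cite{FDP} as a corollary. Section~\ref{sec.discussion} derives the identity behind the proof and comments on the sparsity equation. The appendices contain the proofs.

\section{Notation and framework}\label{sec.notation}

\subsection{General notation}

We write $\|\cdot\|_{p,\bX}$ for the norm of $L^p(\P_\bX)$ and $a\vee b$ for $\max\{a,b\}$. The symbols $\xi_i$ denote independent uniform signs, independent of the data. Suprema of empirical processes are assumed to be measurable.

A \textit{median} of $x_1,\ldots,x_K$ is any $u\in\R$ such that at least $K/2$ of the $x_k$ are $\leq u$ and at least $K/2$ are $\geq u$. When there are several, the choice is arbitrary. We use two immediate facts. If $u$ is a median of the $x_k$, then $-u$ is a median of the $-x_k$. If more than $K/2$ of the $x_k$ are $\geq t$, then every median is $\geq t$.

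\subsection{Mathematical framework}

Let $(\bX,Y)$ take values in $\mX\times\R$, with $Y$ square-integrable. Let $\mF\subseteq L^2(\P_\bX)$ be convex and let $\|\cdot\|$ be a norm on its linear span. Put $\ell_f(\bx,y):=(y-f(\bx))^2$ and $\Risk(f):=\E[\ell_f]$, where functions under an expectation are evaluated at $(\bX,Y)$. Let $f^*$ minimize the risk over $\mF$ and let $\zeta(\bx,y):=y-f^*(\bx)$ be the residual.

\begin{assump}\label{ass.noise}
    The moments $\sigma^*:=\E[\zeta^2]^{1/2}$ and $\frakm^*:=\E[\zeta^4]^{1/4}$ satisfy $0<\sigma^*\leq\sigma_+$ and $\kappa^*:=(\frakm^*/\sigma^*)^4\leq\kappa_+$, for given constants $\sigma_+,\kappa_+$.
\end{assump}

The condition $\sigma^*>0$ is implicit in~\cite[Theorem~3.3]{FDP}, whose constants involve $1/\sigma^*$. The condition $\E[\zeta]=0$, also made there, will not be needed.

\begin{assump}\label{ass.data}
    There is a partition $\{1,\ldots,n\}=\mI\cup\mO$ such that the observations $Z_i=(\bX_i,Y_i)$, $i\in\mI$, are independent copies of $(\bX,Y)$. The observations $Z_i$, $i\in\mO$, are arbitrary and may depend on the others.
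\end{assump}

For $h\in\mF-f^*$, the excess risk of $f^*+h$ is
\begin{align*}
    \mE(h):=\Risk(f^*+h)-\Risk(f^*)=\|h\|_{2,\bX}^2-2\E[\zeta h].
\end{align*}
By convexity of $\mF$, we have $\mE(th)\geq0$ for $0<t\leq1$. Dividing by $t$ and letting $t\to0$ gives
\begin{align}\label{eq.projection}
    \E[\zeta h]\leq0,\qquad \|h\|_{2,\bX}^2\leq\mE(h).
\end{align}

\subsection{Construction of the estimator}

We recall the estimator of~\cite{FDP}. Fix $c>2$, put $I_+:=(0,\sigma_+]$, and split $\{1,\ldots,n\}$ into blocks $B_1,\ldots,B_K$ of equal size $n/K$. Write $\P_k\varphi:=(K/n)\sum_{i\in B_k}\varphi(Z_i)$. For $f,g\in\mF$ and $\sigma,\chi\in I_+$, let
\begin{align*}
    R_c(\ell_g,\chi,\ell_f,\sigma)&:=(\sigma-\chi)\bigg(1-2\frac{\ell_f+\ell_g}{(\sigma+\chi)^2}\bigg)+2c\,\frac{\ell_f-\ell_g}{\sigma+\chi},\\
    T_{K,\mu}(g,\chi,f,\sigma)&:=\operatorname*{median}_{1\leq k\leq K}\ \P_kR_c(\ell_g,\chi,\ell_f,\sigma)+\mu\big(\|f\|-\|g\|\big),
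\end{align*}
where $\mu>0$. The functional $R_c$ changes sign when $(f,\sigma)$ and $(g,\chi)$ are exchanged. The \textit{MOM$-K$ estimator} $(\widehat f,\widehat\sigma)$ is any minimizer over $\mF\times I_+$ of
\begin{align*}
    \mC_{K,\mu}(f,\sigma):=\sup_{(g,\chi)\in\mF\times I_+}T_{K,\mu}(g,\chi,f,\sigma).
\end{align*}
Our bounds hold for every pair with $\mC_{K,\mu}(\widehat f,\widehat\sigma)\leq\mC_{K,\mu}(f^*,\sigma^*)$, whether or not the minimum is attained.

\section{Results for a general class \texorpdfstring{$\mF$}{F}}\label{sec.general}

The class is required to satisfy two norm equivalences.

\begin{assump}\label{ass.norms}
    For some $\theta_0,\theta_1>1$, every $h\in\mF-f^*$ satisfies $\|h\|_{2,\bX}\leq\theta_0\|h\|_{1,\bX}$ and $\|h\|_{4,\bX}\leq\theta_1\|h\|_{2,\bX}$.
\end{assump}

\subsection{Complexity parameters}

For $\rho,u>0$, let
\begin{align*}
    \phi_P(\rho,u):=\sup_{J\subseteq\mI,\ |J|\geq n/2}\E\bigg[\sup_h\Big|\frac1{|J|}\sum_{i\in J}\xi_ih(\bX_i)\Big|\bigg],
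\end{align*}
where $h$ ranges over the elements of $\mF-f^*$ with $\|h\|\leq\rho$ and $\|h\|_{2,\bX}\leq u$. Define $\phi_M$ and $\phi_Q$ in the same way, with $h(\bX_i)$ replaced by $\zeta(Z_i)h(\bX_i)$ and by $h^2(\bX_i)$ respectively. Given $\gamma_P,\gamma_M,\gamma_Q>0$, the \textit{complexity parameters} are
\begin{align*}
    r_P(\rho,\gamma_P)&:=\inf\{u>0:\phi_P(\rho,u)\leq\gamma_Pu\},\\
    r_M(\rho,\gamma_M)&:=\inf\{u>0:\phi_M(\rho,u)\leq\gamma_Mu^2\},\\
    r_Q(\rho,\gamma_Q)&:=\inf\{u>0:\phi_Q(\rho,u)\leq\gamma_Qu^2\}.
\end{align*}
We fix a continuous non-decreasing function $r(\cdot)$ with $r(\rho)\geq r_P(\rho,\gamma_P)\vee r_M(\rho,\gamma_M)$.

\subsection{Sparsity equation}\label{sec.sparsity}

Let $\Gamma_{f^*}(\rho)$ be the set of subgradients of $\|\cdot\|$ at the points $f_0\in\mF$ with $\|f_0-f^*\|\leq\rho/20$. A subgradient at $f_0$ is a linear functional $z^*$ with $\|f_0+v\|\geq\|f_0\|+z^*(v)$ for all $v$ in the span of $\mF$. Put $H_\rho:=\{f\in\mF:\|f-f^*\|=\rho,\ \|f-f^*\|_{2,\bX}\leq r(\rho)\}$. A radius $\rho>0$ solves the \textit{sparsity equation} if
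\begin{align}\label{eq.sparsity}
    \sup_{z^*\in\Gamma_{f^*}(\rho)}z^*(f-f^*)\geq\frac45\rho\qquad\text{for all } f\in H_\rho.
\end{align}
Let $\rho^*$ be the infimum of the solutions. It is part of the framework of~\cite[Section~3.2]{FDP} that every $\rho\geq\rho^*$ is a solution; we return to this in Section~\ref{sec.disc_sparsity}. We need~\eqref{eq.sparsity} at one radius only.

\subsection{Main result in the general case}

We keep the constants of~\cite{FDP}, namely $\gamma_M:=\eps/744$, $\gamma_Q:=\eps/372$ and
\begin{align}\label{def.constants}
\begin{gathered}
    c_\mu:=200(c+2)\kappa_+^{1/2},\qquad c_\alpha^2:=\frac{3(c-2)}{5\theta_0^2},\\
    \eps:=\frac{c-2}{192\,\theta_0^2(c+2)\big(8+134\,\kappa_+^{1/2}\big((1+\frac{\sigma_+}{\sigma^*})\vee\frac65\big)\big)}.
\end{gathered}
\end{align}
We allow any $0<\gamma_P\leq1/(1488\,\theta_0)$, which includes the value $1/(1488\,\theta_0^2)$ in~\cite[Theorem~3.3]{FDP}. The radius $\rho_K>0$ and the penalization parameter are given by
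\begin{align}\label{def.rho_mu}
    r^2(\rho_K)=\frac{384\,\theta_1^2\frakm^{*2}K}{n\eps^2},\qquad
    \mu:=\iota_\mu c_\mu\eps\,\frac{r^2(\rho_K)}{\frakm^*\rho_K},\qquad \iota_\mu\in[1/4,4].
\end{align}

\begin{thm}\label{thm.main}
    Grant Assumptions~\ref{ass.noise}, \ref{ass.data} and~\ref{ass.norms}. Let $32|\mO|\leq K\leq n/(64\theta_0)^2$, let $\rho_K$ and $\mu$ be as in~\eqref{def.rho_mu}, and suppose that $\rho_K$ solves the sparsity equation. Then, with probability at least $1-3\exp(-K/512)$ and for all values of the outliers,
    \begin{gather*}
        \|\widehat f-f^*\|\leq2\rho_K,\qquad |\widehat\sigma-\sigma^*|\leq\frac{c_\alpha}2\,r(\rho_K),\\
        \|\widehat f-f^*\|_{2,\bX}^2\leq\Risk(\widehat f)-\Risk(f^*)\leq r^2(\rho_K).
    \end{gather*}
\end{thm}

To state the theorem of~\cite{FDP}, let $K^*:=\lceil n\eps^2r^2(\rho^*)/(384\,\theta_1^2\frakm^{*2})\rceil$. For $K\geq K^*$ we have $r(\rho_K)\geq r(\rho^*)$ and, as in~\cite{FDP}, the radius $\rho_K$ is taken in $[\rho^*,\infty)$.

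\begin{cor}[Theorem~3.3 in~\cite{FDP}]\label{cor.FDP}
    Grant Assumptions~\ref{ass.noise}, \ref{ass.data} and~\ref{ass.norms}, in the framework of~\cite{FDP} recalled in Section~\ref{sec.sparsity}. Suppose that $r(2\rho)\leq c_rr(\rho)$ for some $c_r\geq1$ and all $\rho>0$, and put $C^2:=384\,\theta_1^2c_r^2c_\alpha^2\kappa_+^{1/2}$. Let $K^*\vee32|\mO|\leq K\leq n\eps^2/C^2$ and let $\mu$ be as in~\eqref{def.rho_mu}. Then, with probability at least $1-4\exp(-K/8920)$ and for all values of the outliers,
    \begin{align*}
        \|\widehat f-f^*\|\leq2\rho_K,\qquad\|\widehat f-f^*\|_{2,\bX}\leq r(2\rho_K),\qquad|\widehat\sigma-\sigma^*|\leq c_\alpha r(2\rho_K),
    \end{align*}
    and
    \begin{align*}
        \Risk(\widehat f)-\Risk(f^*)&\leq\bigg(2+2c_\alpha+(44+5c_\mu)\eps+\frac{25\kappa^{*1/2}}{8\theta_1^2}\eps^2\bigg)r^2(2\rho_K)\\
        &\quad+4\,\theta_1^2\eps\big(r^2(2\rho_K)\vee r_Q^2(2\rho_K,\gamma_Q)\big).
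    \end{align*}
\end{cor}

Both statements are proved in Appendix~\ref{sec.proof}. The further conditions $n\eps^2>32C^2$ and $|\mO|\leq n\eps^2/(32C^2)$ listed in~\cite{FDP} are not needed.

\section{From the functional \texorpdfstring{$R_c$}{Rc} to a single inequality}\label{sec.discussion}

\subsection{Separating the scale from the regression function}

Writing $\ell_f+\ell_{f^*}=2\zeta^2+(\ell_f-\ell_{f^*})$ in the definition of $R_c$ gives
\begin{gather*}
    R_c(\ell_{f^*},\sigma^*,\ell_f,\sigma)=(\sigma-\sigma^*)\,\frac{(\sigma+\sigma^*)^2-4\zeta^2}{(\sigma+\sigma^*)^2}+w(\sigma)(\ell_f-\ell_{f^*}),\\
    w(\sigma):=\frac2{\sigma+\sigma^*}\Big(c-\frac{\sigma-\sigma^*}{\sigma+\sigma^*}\Big).
\end{gather*}
Put $d:=\sigma-\sigma^*$ and $\delta_k:=\P_k\zeta^2-\sigma^{*2}$. Since $(\sigma+\sigma^*)^2-4\sigma^{*2}=d(\sigma+\sigma^*)+2\sigma^*d$, averaging over $B_k$ yields
\begin{align}\label{eq.identity}
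    \P_kR_c(\ell_{f^*},\sigma^*,\ell_f,\sigma)=\frac{d^2}{\sigma+\sigma^*}+\frac{2\sigma^*d^2-4\delta_kd}{(\sigma+\sigma^*)^2}+w(\sigma)\,\P_k(\ell_f-\ell_{f^*}).
\end{align}
Completing the square in the middle term, we find for every $\sigma>0$ that
\begin{align}\label{eq.square}
    \frac{2\sigma^*d^2-4\delta_kd}{(\sigma+\sigma^*)^2}=\frac{2(\sigma^*d-\delta_k)^2-2\delta_k^2}{\sigma^*(\sigma+\sigma^*)^2}\geq-\frac{2\delta_k^2}{\sigma^{*3}}.
\end{align}
This is why no case distinction on $\sigma$ is needed. The first term of~\eqref{eq.identity} controls the error on the scale and the second is bounded below uniformly. The third is the usual excess loss times a positive weight. Positivity of the weight means that the block means of $(f-f^*)^2$ only have to be bounded from below, so $r_Q$ never appears.

\subsection{The sparsity equation above \texorpdfstring{$\rho^*$}{rho*}}\label{sec.disc_sparsity}

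This subsection is not used in the proofs. In~\cite{FDP}, the condition $K\geq K^*$ serves to obtain~\eqref{eq.sparsity} at $\rho_K$; see the proof of Lemma~A.4 there. If $r(\rho)/\rho$ is non-increasing, every radius $\rho$ above a solution $\rho'$ is indeed a solution. The reason is that $f\mapsto f^*+(\rho'/\rho)(f-f^*)$ maps $H_\rho$ into $H_{\rho'}$, while $\Gamma_{f^*}(\rho')\subseteq\Gamma_{f^*}(\rho)$. For a general $r(\cdot)$ the property has to be read as a hypothesis, and the following example shows that no proof can dispense with it.

Let $\mF$ be the constant functions, normed by the absolute value. Let $Y$ be uniform on $\{0,2\}$, with $\mO=\emptyset$ and $\sigma_+=1$, so that $f^*=\sigma^*=1$. Both $\phi_P(\rho,u)$ and $\phi_M(\rho,u)$ are at most $u\sqrt{2/n}$. Hence, for large $n$, we may take $r(\rho)=a\vee(\rho^2/(2a))$ with $a=\gamma_M^{-1}\sqrt{2/n}$ and $c_r=4$. The set $H_\rho$ is empty for $a<\rho<2a$, so $\rho^*\leq a$ and $K^*$ is bounded in $n$. Let $n\to\infty$ with a fixed block size $n/K\geq C^2/\eps^2$. Then $\rho_K$ is of order $n^{-1/4}$ and $\mu$ is of order $n^{1/4}$. Since $R_c(\ell_g,\chi,\ell_0,1)\leq1+8c$ on the data, we have $\mC_{K,\mu}(0,1)\leq1+8c$ and $\mC_{K,\mu}(f,\sigma)\geq\mu|f|-1-8c$. Thus $\widehat f\to0$, and the bound $|\widehat f-f^*|\leq2\rho_K$ fails.

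\begin{appendices}

\section{Proof of Theorem~\ref{thm.main}}\label{sec.proof}

Lemma~\ref{lemma.constants} records what we need from the constants. Lemma~\ref{lemma.block} bounds the criterion from below on a good block, and Lemma~\ref{lemma.good} shows that most blocks are good. The theorem is deduced in Section~\ref{sec.rates}. In both appendices we write $\rho:=\rho_K$ and $r:=r(\rho_K)$.

\begin{lem}\label{lemma.constants}
    For every $\sigma\in I_+$, we have $w(\sigma)>0$ and
    \begin{gather}
        25\,\eps r^2w(\sigma)\leq\mu\rho\leq\frac{r^2w(\sigma)}{64\,\theta_0^2},\label{eq.const_w}\\
        \frac{200(\eps\frakm^*r)^2}{\sigma^{*3}}\leq\mu\rho\leq\frac{c_\alpha^2r^2}{16(\sigma^*+\sigma_+)}.\label{eq.const_scale}
    \end{gather}
\end{lem}

\begin{proof}
    We have $\mu\rho=200\,\iota_\mu(c+2)\kappa_+^{1/2}\eps r^2/\frakm^*$, with $\sigma^*\leq\frakm^*\leq\kappa_+^{1/4}\sigma^*$ and $\kappa_+\geq1$. Therefore
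    \begin{align*}
        \frac{50(c+2)\eps r^2}{\sigma^*}\leq\mu\rho\leq\frac{800(c+2)\kappa_+^{1/2}\eps r^2}{\sigma^*}\leq\frac{(c-2)r^2}{32\,\theta_0^2(\sigma^*+\sigma_+)},
    \end{align*}
    where the last step uses~\eqref{def.constants} and $192\cdot134\geq32\cdot800$. This gives~\eqref{eq.const_w}, because $2(c-1)/(\sigma^*+\sigma_+)\leq w(\sigma)\leq2(c+1)/\sigma^*$. It also gives~\eqref{eq.const_scale}, because $\eps(\frakm^*/\sigma^*)^2\leq\eps\kappa_+^{1/2}\leq1$ and $(c-2)/\theta_0^2\leq2c_\alpha^2$.
\end{proof}

\subsection{Control of the criterion on a good block}

We localize by the penalty norm and the excess risk:
\begin{align*}
    \mV:=\big\{h\in\mF-f^*:\ \|h\|\leq\rho,\ \mE(h)\leq r^2/4\big\}.
\end{align*}
By~\eqref{eq.projection}, every $h\in\mV$ has $\|h\|_{2,\bX}\leq r/2$. We call the block $B_k$ \textit{good for} $h\in\mV$ if
\begin{align}\label{def.good}
    \P_k|h|\geq\E|h|-\frac r{8\theta_0},\qquad\P_k(\zeta h)\leq\E[\zeta h]+\eps r^2,\qquad|\P_k\zeta^2-\sigma^{*2}|\leq\eps\frakm^*r.
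\end{align}
For $f\in\mF$, let $N(f)$ be the smallest real number $N\geq1$ with $(f-f^*)/N\in\mV$, and put $h_f:=(f-f^*)/N(f)$. This number exists because $\mF$ is convex and, along the segment from $0$ to $f-f^*$, both $\|\cdot\|$ and $\mE$ are continuous and vanish at $0$. By the same continuity, $N(f)>1$ implies $\|h_f\|=\rho$ or $\mE(h_f)=r^2/4$. Finally, set
\begin{align*}
    D_k(f,\sigma)&:=\P_kR_c(\ell_{f^*},\sigma^*,\ell_f,\sigma)+\mu\big(\|f\|-\|f^*\|\big),\\
    \Phi(f,\sigma)&:=\frac{(\sigma-\sigma^*)^2}{\sigma+\sigma^*}+\mu\rho\times
    \begin{cases}-11/10&\text{if }N(f)=1,\\ 3N(f)/5&\text{if }N(f)>1.\end{cases}
\end{align*}

\begin{lem}\label{lemma.block}
    Let $(f,\sigma)\in\mF\times I_+$. If $B_k$ is good for $h_f$, then $D_k(f,\sigma)\geq\Phi(f,\sigma)$.
\end{lem}

\begin{proof}
    Write $N=N(f)$, $h=h_f$ and $G:=\P_kh^2-2\E[\zeta h]$. By~\eqref{eq.projection}, $G\geq0$. As $N\geq1$ and the block is good,
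    \begin{align*}
        \P_k(\ell_f-\ell_{f^*})=N^2\P_kh^2-2N\P_k(\zeta h)\geq N(G-2\eps r^2).
    \end{align*}
    By~\eqref{eq.const_w}, the last term of~\eqref{eq.identity} is thus at least $Nw(\sigma)G-2N\mu\rho/25$. The middle term is at least $-\mu\rho/100$, by~\eqref{eq.square}, \eqref{def.good} and~\eqref{eq.const_scale}. Hence
    \begin{align}\label{eq.basic}
        D_k(f,\sigma)-\frac{(\sigma-\sigma^*)^2}{\sigma+\sigma^*}\geq Nw(\sigma)G+\mu\big(\|f\|-\|f^*\|\big)-\frac{N\mu\rho}{10}.
    \end{align}
    The triangle inequality always gives $\|f\|-\|f^*\|\geq-N\rho$, which settles the case $N=1$. For $N>1$ we show that the right side of~\eqref{eq.basic} is at least $3N\mu\rho/5$.

    Suppose that $\|h\|=\rho$, so that $f^*+h\in H_\rho$. If $z^*$ is a subgradient at a point $f_0$ with $\|f_0-f^*\|\leq\rho/20$, then
    \begin{align*}
        \|f\|-\|f^*\|\geq\|f_0+Nh\|-\|f_0\|-\frac\rho{10}\geq Nz^*(h)-\frac\rho{10}.
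    \end{align*}
    By~\eqref{eq.sparsity}, $\|f\|-\|f^*\|\geq4N\rho/5-\rho/10\geq7N\rho/10$, and the claim follows.

    Otherwise $\mE(h)=r^2/4$. Assumption~\ref{ass.norms} and~\eqref{def.good} give $\|h\|_{2,\bX}/\theta_0\leq\P_k|h|+r/(8\theta_0)$. Squaring, we get $\|h\|_{2,\bX}^2/(2\theta_0^2)\leq\P_kh^2+r^2/(64\theta_0^2)$. Since $-2\E[\zeta h]\geq0$, it follows that
    \begin{align*}
        G\geq\frac{\mE(h)}{2\theta_0^2}-\frac{r^2}{64\,\theta_0^2}=\frac{7r^2}{64\,\theta_0^2}.
    \end{align*}
    Then $w(\sigma)G\geq7\mu\rho$ by~\eqref{eq.const_w}, and the right side of~\eqref{eq.basic} is at least $(7-1-\frac1{10})N\mu\rho$.
\end{proof}

\subsection{Contraction rates and risk bound}\label{sec.rates}

We work on the event of Lemma~\ref{lemma.good}, on which every $h\in\mV$ has more than $K/2$ good blocks. Let $(f,\sigma)\in\mF\times I_+$. By the antisymmetry of $R_c$, both $T_{K,\mu}(f^*,\sigma^*,f,\sigma)$ and $-T_{K,\mu}(f,\sigma,f^*,\sigma^*)$ are medians of the numbers $D_k(f,\sigma)$. By Lemma~\ref{lemma.block}, both are at least $\Phi(f,\sigma)$. Consequently,
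\begin{align}\label{eq.chain}
    \Phi(\widehat f,\widehat\sigma)\leq T_{K,\mu}(f^*,\sigma^*,\widehat f,\widehat\sigma)\leq\mC_{K,\mu}(\widehat f,\widehat\sigma)\leq\mC_{K,\mu}(f^*,\sigma^*)\leq-\inf\Phi=\frac{11}{10}\mu\rho.
\end{align}
This forces $N:=N(\widehat f)\leq11/6<2$. Now $\widehat f-f^*=Nh$ with $h\in\mV$, so $\|\widehat f-f^*\|\leq2\rho$ and, by~\eqref{eq.projection},
\begin{align*}
    \|\widehat f-f^*\|_{2,\bX}^2\leq\mE(Nh)=N^2\|h\|_{2,\bX}^2-2N\E[\zeta h]\leq N^2\mE(h)\leq r^2.
\end{align*}
The second term of $\Phi$ is at least $-11\mu\rho/10$, so~\eqref{eq.chain} and~\eqref{eq.const_scale} also give
\begin{align*}
    (\widehat\sigma-\sigma^*)^2\leq\frac{11}5\mu\rho\,(\sigma_++\sigma^*)\leq\frac{c_\alpha^2r^2}4.
\end{align*}
This proves Theorem~\ref{thm.main}.\qed

\subsection{Proof of Corollary~\ref{cor.FDP}}

Since $\rho_K\geq\rho^*$, the radius $\rho_K$ solves the sparsity equation. From~\eqref{def.constants} we have $\eps\leq c_\alpha^2$ and $\eps\leq1/(192\,\theta_0^2)$. Together with $C^2\geq384\,c_\alpha^2$, this gives
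\begin{align*}
    \frac Kn\leq\frac{\eps^2}{C^2}\leq\frac\eps{384}\leq\frac1{(64\theta_0)^2}.
\end{align*}
So Theorem~\ref{thm.main} applies. Its conclusions imply those of the corollary, as $r(\rho_K)\leq r(2\rho_K)$.\qed

\section{Auxiliary results}\label{sec.aux}

We use three textbook inequalities, for which we refer to Section~11.3, Theorem~11.6 and Theorem~6.2 of~\cite{BLM} respectively. All sums are finite.
\begin{itemize}
    \item \textbf{Symmetrization.} For independent integrable processes $W_j$ with a common index set,
    $\E\sup_g\sum_j\big(W_j(g)-\E W_j(g)\big)\leq2\,\E\sup_g\sum_j\xi_jW_j(g)$.
    \item \textbf{Contraction.} If $A\subseteq\R^m$ and $\psi:\R\to\R$ is $1$-Lipschitz with $\psi(0)=0$, then
    $\E\sup_{a\in A}\sum_j\xi_j\psi(a_j)\leq\E\sup_{a\in A}\sum_j\xi_ja_j$.
    \item \textbf{Bounded differences.} Let $S$ be a function of $m$ independent variables that changes by at most $1$ when one of them is changed. Then $\P(S>\E S+x)\leq\exp(-2x^2/m)$ for $x>0$.
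\end{itemize}
Let $\mK:=\{k:B_k\subseteq\mI\}$ and $J:=\bigcup_{k\in\mK}B_k$. Since $|\mO|\leq K/32$, we have $|\mK|\geq31K/32$ and $|J|\geq n/2$.

\begin{lem}\label{lemma.uniform}
    Let $\mG$ be a class of real functions on $\mX\times\R$, and let $t>0$ satisfy
    \begin{align*}
        v(\mG):=\sup_{g\in\mG}\sqrt{\frac Kn\E[g^2]}\leq\frac t{16},\qquad
        \mathfrak R(\mG):=\E\sup_{g\in\mG}\frac1{|J|}\sum_{i\in J}\xi_ig(Z_i)\leq\frac t{128}.
    \end{align*}
    With probability at least $1-\exp(-K/512)$, every $g\in\mG$ satisfies $|\P_kg-\E g|\leq t$ for all but at most $K/8$ indices $k\in\mK$.
\end{lem}

\begin{proof}
    By scaling, take $t=1$. With $\psi(u):=\min\{|u|,1\}$, the number of exceptional indices of any $g$ is at most
    \begin{align*}
        S:=\sup_{g\in\mG}\sum_{k\in\mK}\psi(\P_kg-\E g).
    \end{align*}
    Each summand has mean at most $\E|\P_kg-\E g|\leq v(\mG)\leq1/16$. Symmetrization over the blocks, with fresh signs $\xi_k'$, followed by contraction, gives
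    \begin{align*}
        \E S\leq\frac K{16}+\frac{2K}n\,\E\sup_{g\in\mG}\sum_{k\in\mK}\sum_{i\in B_k}\xi_k'\big(g(Z_i)-\E g\big).
    \end{align*}
    Conditionally on the $\xi_k'$, we symmetrize again, now over the observations. The products $\xi_k'\xi_i$, for $k\in\mK$ and $i\in B_k$, are independent uniform signs. The last expectation is therefore at most $2|J|\,\mathfrak R(\mG)\leq n/64$, so $\E S\leq3K/32$. Changing one block changes $S$ by at most $1$, whence $\P(S>K/8)\leq\exp(-2(K/32)^2/K)=\exp(-K/512)$.
\end{proof}

\begin{lem}\label{lemma.good}
    Under the assumptions of Theorem~\ref{thm.main}, there is an event of probability at least $1-3\exp(-K/512)$, determined by $(Z_i)_{i\in\mI}$, on which every $h\in\mV$ has more than $K/2$ good blocks.
\end{lem}

\begin{proof}
    As $\mF-f^*$ is convex and contains $0$, the function $\phi_M(\rho,u)/u$ is non-increasing in $u$. Since $r\geq r_M(\rho,\gamma_M)$, every $u>r$ thus satisfies $\phi_M(\rho,r)\leq\phi_M(\rho,u)\leq\gamma_Mu^2$. Hence $\phi_M(\rho,r)\leq\gamma_Mr^2$, and likewise $\phi_P(\rho,r)\leq\gamma_Pr$. We also have $\sqrt{K/n}\leq1/(64\theta_0)$ and, by~\eqref{def.rho_mu},
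    \begin{align*}
        \theta_1\frakm^*\sqrt{K/n}=\eps r/\sqrt{384}\leq\eps r/16.
    \end{align*}
    Recalling that $\|h\|_{2,\bX}\leq r/2$ on $\mV$, we apply Lemma~\ref{lemma.uniform} three times.
    \begin{itemize}
        \item Take $\mG=\{|h|:h\in\mV\}$ and $t=r/(8\theta_0)$. Then $v(\mG)\leq r/(128\theta_0)=t/16$. By contraction, $\mathfrak R(\mG)\leq\gamma_Pr\leq t/186$.
        \item Take $\mG=\{\zeta h:h\in\mV\}$ and $t=\eps r^2$. The Cauchy--Schwarz inequality gives $\E[\zeta^2h^2]^{1/2}\leq\frakm^*\|h\|_{4,\bX}\leq\theta_1\frakm^*r$, so $v(\mG)\leq t/16$. Also $\mathfrak R(\mG)\leq\gamma_Mr^2=t/744$.
        \item Take $\mG=\{\zeta^2\}$ and $t=\eps\frakm^*r$. Then $v(\mG)=\frakm^{*2}\sqrt{K/n}\leq t/16$ and $\mathfrak R(\mG)=0$.
    \end{itemize}
    On the intersection of the three events, each $h\in\mV$ satisfies~\eqref{def.good} on at least $31K/32-3K/8=19K/32$ blocks.
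\end{proof}

\end{appendices}

\end{document}
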